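\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\QQ}{\mathsf Q}
\newcommand{\Res}{\mathcal R}
\newcommand{\scal}[2]{\left\langle #1\mid #2\right\rangle}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
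\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\title{A stochastic Tseng type algorithm that adapts to an unknown\\ modulus of monotonicity with no logarithmic loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the inclusion $0\in Ax+Bx$ in a real Hilbert space, where $A$ is maximally monotone and $B$ is monotone, $L$-Lipschitz and observed with noise of variance at most $\sigma^2$. We construct a forward-backward-forward algorithm which is given $L$, $\sigma$ and a bound $D$ on the initial distance to a solution, but no modulus of monotonicity. If $A+B$ is $\mu$-strongly monotone, its root mean square error after $\mathcal O(n)$ oracle calls is $\mathcal O\big(\sigma/(\mu\sqrt n)+LD/(\mu n)+2^{-\sqrt n}D\big)$, with absolute constants. There is no factor $\log n$ or $\log\log n$. This is a case of a bound that holds for every solvable instance, in terms of the modulus of continuity of $(A+B)^{-1}$ at $0$. For strictly monotone instances whose modulus grows polynomially, and for $n\ge(LD/\sigma)^2$, it matches a lower bound for the given instance, up to the exponentially small term and a factor depending only on the growth. The results extend to nonsmooth operators, for which we show that some growth condition is necessary. We also bound the primal-dual gap at a saddle point. In particular, a $\mu$-strongly convex function on a bounded set, with stochastic subgradients of second moment at most $\sigma^2$, can be minimized at the optimal rate $\mathcal O(\sigma^2/(\mu n))$ without knowing $\mu$.
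\end{abstract}

\noindent{\bf Mathematics Subject Classifications (2020)}: 47H05, 62L20, 65K15, 90C15, 90C25.

\section{Introduction}

We are concerned with the problem
\begin{equation}\label{prob}
\text{find } p\in\HH \text{ such that } 0\in Ap+Bp,
\end{equation}
where $\HH$ is a separable real Hilbert space, $A$ is maximally monotone and accessible through its resolvents, and $B$ is monotone and accessible only through random estimates. Stochastic composite minimization, variational inequalities and saddle point problems all have this form. Suppose for the moment that $B$ is $L$-Lipschitz, that the estimates have variance at most $\sigma^2$, and that the initial point is within distance $D$ of $p$.

When $B$ can be evaluated exactly, \eqref{prob} is solved by Tseng's method \cite{Tseng},
\[
y_k=(\Id+\lambda_kA)^{-1}(x_k-\lambda_kBx_k),\qquad x_{k+1}=y_k-\lambda_k(By_k-Bx_k).
\]
Nguyen and Vinh \cite{NV} studied a stochastic version, in which the first estimate of $B$ may be biased and each iteration starts with an inertial step of controlled length. Under uniform monotonicity they obtained almost sure strong convergence, with no rate. Under $\mu$-strong monotonicity they obtained $\E\|x_n-p\|^2=\mathcal O(1/n)$ for the steps $\lambda_k=4a/(\mu k)$, $1<a\le2$. These steps depend on $\mu$, which is rarely known. If $\mu$ is overestimated, so that in effect $a<1$, the bound becomes $\mathcal O(n^{-a})$. This sensitivity is a classical defect of stochastic approximation \cite{NJLS}. It leads to two questions. Can the optimal error $\sigma^2/(\mu^2n)$ be reached, up to an absolute constant, without knowing $\mu$? More generally, can one algorithm reach on each instance the best accuracy that this instance allows?

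Averaging \cite{PJ} gives an asymptotic answer under differentiability assumptions. The general non-asymptotic answers that we know of lose an unbounded factor. For convex minimization, Juditsky and Nesterov \cite{JN} adapt to the parameters of uniform convexity at the price of a factor $\log n$. Carmon and Hinder \cite{CH22} adapt to $\mu$, with high probability, at the price of doubly logarithmic factors. Chatterjee, Duchi, Lafferty and Zhu \cite{CDLZ} showed that the difficulty of an individual convex function is described by a modulus of continuity, provided that this modulus grows polynomially. They attained it in dimension one, up to logarithmic factors. For inclusions, one can make the residual small and then deduce a bound on the distance. The methods of Chen and Luo \cite{CL} and Lee and Kim \cite{LK} give a mean square residual $\mathcal O(L^2D^2/n^2+\sigma^2\log^3n/n)$. Some logarithmic factor is unavoidable in such a residual bound \cite{Foster,LK}.

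We answer the first question affirmatively, and the second one affirmatively under a growth condition. Let $\omega(\rho)$ be the largest distance from $p$ to a point whose residual is at most $\rho$, truncated at $D$, and let $\varepsilon(m)=\sigma/\sqrt m+LD/m$. Our algorithm uses $L$, $\sigma$, $D$ and $n$, and no information on $\omega$.
\begin{enumerate}
\item For every $\alpha\in[1/2,1[$, it makes at most $C_\alpha n$ oracle calls and returns $\hat x$ with
\[
\big(\E\|\hat x-p\|^2\big)^{1/2}\le C\max\Big\{2^{-n^\alpha}D,\ \sup_{\nu\ge1}2^{-\nu^\alpha}\omega\big(\varepsilon(n/\nu)\big)\Big\},
\]
where $C$ is an absolute constant (Theorem \ref{t:main}). Under $\mu$-strong monotonicity the supremum is $\mathcal O(\varepsilon(n)/\mu)$. An analogous bound holds for uniformly monotone operators (Corollary \ref{c:main}).
\item On every strictly monotone instance whose solution is within $D/2$ of the initial point, the quantity $\sup_{\nu\ge1}2^{-\nu}\omega(\sigma\sqrt{\nu/n})$ is, up to a constant, a lower bound for algorithms that must also handle one alternative instance. If $\omega$ grows polynomially and $n\ge(LD/\sigma)^2$, the two suprema have the same order. On the other hand, with nonsmooth operators allowed, attaining this lower bound on all instances requires at least a constant times $n\log n$ calls, so (i) fails for $\alpha=1$ (Theorem \ref{t:lower}).
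\item The expected primal-dual gap at a saddle point is at most a constant times $\varepsilon(n)$ times the bound in (i) (Theorem \ref{t:gap}). For nonsmooth stochastic minimization on a bounded set, this gives the optimal rates for strongly and uniformly convex functions with unknown parameters (Corollary \ref{c:gap}).
\end{enumerate}

The new ingredient is a use of the inertial step of \cite{NV}, whose length is prescribed, as a measuring device. We make a long step along the last displacement and test whether a resolvent brings the point back. If it does, we get an upper bound on the distance that has to be travelled to reduce the residual. If it does not, we get a lower bound on $\omega$ or on the current error. While these bounds are far apart, the test can use a large force and therefore few samples. The total cost of finding the right length scale is then a convergent series.

Section 2 collects notation and auxiliary facts. Section 3 contains the algorithm, its analysis and the lower bounds. Section 4 treats saddle point and minimization problems.

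\section{Preliminaries}

We write $\scal{\cdot}{\cdot}$ for the inner product of $\HH$, and $\Gamma_0(\HH)$ for the class of proper lower semicontinuous convex functions. Standard facts on monotone operators can be found in \cite{BC}. The letter $C$ denotes absolute constants, which may change from line to line. A subscript indicates the only parameter on which a constant depends.

\begin{definition}
Let $T\colon\HH\to2^\HH$ be maximally monotone with $\zer T\ne\varnothing$.
\begin{enumerate}
\item $T$ is $\phi$-uniformly monotone if $\scal{x-y}{u-v}\ge\phi(\|x-y\|)$ for all $(x,u),(y,v)\in\gra T$, where $\phi$ is increasing and vanishes only at $0$. It is $\mu$-strongly monotone if this holds with $\phi(t)=\mu t^2$. It is strictly monotone if the left-hand side is positive whenever $x\ne y$.
\item For $\gamma>0$ we set $J_\gamma=(\Id+\gamma T)^{-1}$ and $T_\gamma=(\Id-J_\gamma)/\gamma$.
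\item For $\rho\ge0$ we set
\[
Z(\rho)=\{z\in\HH : \|u\|\le\rho\text{ for some }u\in Tz\},\qquad d_\rho(x)=\inf_{z\in Z(\rho)}\|x-z\|.
\]
\end{enumerate}
\end{definition}

Recall that $J_\gamma$ and $\Id-J_\gamma$ are nonexpansive on $\HH$, and that $T_\gamma x\in T(J_\gamma x)$. The following properties are also classical.

\begin{lemma}\label{l:res}
Let $x\in\HH$, $p\in\zer T$, $\rho\ge0$ and $0<\gamma\le\gamma'$. Then:
\begin{enumerate}
\item $\|x-J_\gamma x\|\le d_\rho(x)+\gamma\rho$. In particular, $\|x-J_\gamma x\|\le\|x-p\|$.
\item $\scal{T_\gamma x}{T_{\gamma'}x}\ge\|T_{\gamma'}x\|^2$.
\item $\|T_{\gamma'}x\|\le\|T_\gamma x\|$ and $\|x-J_\gamma x\|\le\|x-J_{\gamma'}x\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $u\in Tz$ and $\|u\|\le\rho$, then $\|z-J_\gamma z\|=\|J_\gamma(z+\gamma u)-J_\gamma z\|\le\gamma\rho$. Since $\Id-J_\gamma$ is nonexpansive, (i) follows. Now let $\gamma<\gamma'$, $u=T_\gamma x$ and $u'=T_{\gamma'}x$. Monotonicity gives
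\[
0\le\scal{u-u'}{\gamma'u'-\gamma u}=(\gamma'-\gamma)\scal{u-u'}{u'}-\gamma\|u-u'\|^2.
\]
This proves (ii), and hence $\|u'\|\le\|u\|$. By the Cauchy--Schwarz inequality, the middle term is at most $(\|u\|-\|u'\|)(\gamma'\|u'\|-\gamma\|u\|)$. Hence $\gamma\|u\|\le\gamma'\|u'\|$.
\end{proof}

\begin{lemma}\label{l:known}
Let $T$ be maximally monotone with $\zer T\ne\varnothing$.
\begin{enumerate}
\item \textup{(\cite[Th\'eor\`eme 2.3]{Brezis})} If every point of $\HH$ has a neighbourhood whose image under $T^{-1}$ is bounded, then $T$ is surjective.
\item \textup{(\cite[Chapter 23]{BC})} The curve $\gamma\mapsto J_\gamma x$ is continuous on $]0,+\infty[$. As $\gamma\to+\infty$, it converges strongly to the projection of $x$ onto $\zer T$.
\end{enumerate}
\end{lemma}

The lower bounds use two standard inequalities for the Kullback--Leibler divergence. The first is the Bretagnolle--Huber inequality \cite[Lemma 2.6]{Tsy}. The second follows by restricting both measures to the partition $\{F,F^c\}$.

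\begin{lemma}\label{l:kl}
For probability measures $\PP,\QQ$ and an event $F$,
\[
\PP(F)+\QQ(F^c)\ge\tfrac12e^{-\KL(\PP\|\QQ)},\qquad \PP(F)\ln\frac1{\QQ(F)}\le\KL(\PP\|\QQ)+\ln2 .
\]
\end{lemma}

\section{Main results}

By the \emph{past} we mean the $\sigma$-field generated by all earlier oracle answers and the current query. The following assumption is in force throughout.

\begin{assumption}\label{ass}
We are given $\bar x\in\HH$, $D>0$, $L\ge0$ and $\sigma>0$ with the following properties.
\begin{enumerate}
\item[(A1)] $A,B\colon\HH\to2^\HH$, and both $A$ and $T=A+B$ are maximally monotone.
\item[(A2)] There is $p\in\zer T$ with $\|\bar x-p\|\le D$. We fix such a $p$.
\item[(A3)] There are an $L$-Lipschitz map $B_0\colon\HH\to\HH$ and two oracles. At $x\in\HH$, the first returns $r$ with $\E[\|r-B_0x\|^2\mid\text{past}]\le\sigma^2$. At $y\in\dom A$, the second returns $s$ with $\E[\|s-B_0y\|^2\mid\text{past}]\le\sigma^2$ and $\E[s\mid\text{past}]\in By$.
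\end{enumerate}
\end{assumption}

The setting of the introduction is $B=B_0$. As in \cite{NV}, the first oracle may be biased. This lets us cover nonsmooth problems as well: with $B_0=0$, $L=0$ and $r=0$, (A3) only asks for unbiased estimates with second moment at most $\sigma^2$ on $\dom A$.

For $\rho\ge0$, real $m>0$, an integer $n\ge1$ and $\alpha\in[1/2,1[$, define
\begin{gather}
\omega(\rho)=\min\Big\{D,\ \sup_{z\in Z(\rho)}\|z-p\|\Big\},\qquad \varepsilon(m)=\frac{\sigma}{\sqrt m}+\frac{LD}{m},\notag\\
W=W_\alpha(n)=\max\Big\{2^{-n^\alpha}D,\ \sup_{\nu\ge1}2^{-\nu^\alpha}\omega\big(\varepsilon(n/\nu)\big)\Big\}.\label{e:W}
\end{gather}
The algorithm works with the residual levels $\rho_t=\frac18\varepsilon(n/t^{1/\alpha})$, $t\ge1$. They increase with $t$ and satisfy
\begin{equation}\label{e:levels}
\rho_{2t}\le4\rho_t,\qquad \omega(8\rho_t)\le2^tW.
\end{equation}
Let $X$ be the closed ball with centre $\bar x$ and radius $3D$. Considering separately the cases $\omega(\rho)=D$ and $\omega(\rho)<D$, we get
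\begin{equation}\label{e:X}
(\forall x\in X)\qquad d_\rho(x)\le\|x-p\|\le\min\{4D,\ d_\rho(x)+4\omega(\rho)\}.
\end{equation}

The oracles are used only through the stochastic Tseng iteration
\begin{equation}\label{e:fbf}
y_k=(\Id+\lambda A')^{-1}(x_k-\lambda r_k),\qquad x_{k+1}=y_k-\lambda(s_k-r_k).
\end{equation}
Here $r_k$ is the answer of the first oracle at $x_k$, and $s_k$ is the answer of the second oracle at $y_k$. The operator $A'$ is either $A$ or $A+\gamma^{-1}(\Id-w)$. In the second case
\[
(\Id+\lambda A')^{-1}v=\Big(\Id+\frac{\lambda\gamma}{\gamma+\lambda}A\Big)^{-1}\Big(\frac{\gamma v+\lambda w}{\gamma+\lambda}\Big),
\]
so each iteration costs two oracle calls and one resolvent of $A$. We first use \eqref{e:fbf} to estimate the resolvents $J_\gamma$ of $T$.

\begin{algorithm}\label{a:res}
Given $w\in\HH$, $\ell>0$, $\rho>0$ and $t\ge1$, compute $\Res(w,\ell,\rho,t)$ as follows.

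\noindent{\bf Step 0:} Set $\gamma=\ell/\rho$, $m=\lceil\max\{4,\,2\gamma L,\,2^{31}\sigma^2/\rho^2\}\rceil$ and $j=\lceil250t\rceil$.

\noindent{\bf Step 1:} Make $2j-1$ runs of \eqref{e:fbf}, each with $x_0=w$, $A'=A+\gamma^{-1}(\Id-w)$ and $\lambda=\gamma/m$. Record the point $x_{20m}$ of each run.

\noindent{\bf Step 2:} For each recorded point, find the smallest closed ball centred there that contains the points of at least $j$ runs. Return the first point for which the radius is minimal.
\end{algorithm}

Put $\theta=2^{-10}$. We say that a call of $\Res$ is \emph{accurate} if
\begin{equation}\label{e:acc}
\|\Res(w,\ell,\rho,t)-J_{\ell/\rho}w\|\le\theta\big(\ell+\|w-J_{\ell/\rho}w\|\big).
\end{equation}
The main algorithm updates a point $x\in X$ and a length $\delta\in\,]0,32D]$.

\begin{algorithm}\label{a:main}\leavevmode

\noindent{\bf Step 0:} (Initialization) Let $q_0$ be the least power of two with $q_0\ge4n^\alpha$. Set $x=\bar x$, $\delta=D$ and $q=q_0$.

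\smallskip
\noindent{\bf Step 1:} (Contraction) Repeat the following $50q$ times. Compute $\tilde y=\Res(x,\delta,\rho_q/2,1)$. If $\|\tilde y-x\|\le\delta$ and $\tilde y\in X$, \emph{accept}: set $(x,\delta):=(\tilde y,\delta/2)$. Otherwise \emph{reject}: set $\delta:=\min\{2\delta,32D\}$.

\smallskip
\noindent{\bf Step 2:} (Probing) Set $a=a_0:=\min\{2^{5q}\delta,32D\}$ and $b=32D$. Compute $x'=\Res(x,a_0,\rho_q,q)$ and $e=(x'-x)/\|x'-x\|$, with $e=0$ if $x'=x$. As long as $t:=\frac14\log_2(b/a)\ge q$, make the \emph{probe}
\begin{equation}\label{e:probe}
\ell=\sqrt{ab},\qquad w=x+\ell e,\qquad \tilde y=\Res(w,\ell,4\rho_t,t),
\end{equation}
and then set $b:=2^{-t}b$ if $\|\tilde y-x\|\le\ell/80$, and $a:=2^ta$ otherwise.

\smallskip
\noindent{\bf Step 3:} Set $\delta:=b$ and $q:=q/2$. If $q\ge4$, return to Step 1. Otherwise output $(\hat x,\hat\delta)=(x,\delta)$.
\end{algorithm}

We call the pass through Steps 1--3 that starts with a given value of $q$ \emph{stage $q$}.

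\begin{remark}\leavevmode
\begin{enumerate}
\item[(1)] Each stage is meant to start with $d_{\rho_q}(x)\le\delta$. Step 1 shrinks this bound. Step 2 leaves $x$ fixed and finds a bound that is valid at the next residual level. The new bound may have to be larger than the old one by a huge factor.
\item[(2)] In a probe we have $2^{-t}b=2^t\ell$ and $2^ta=2^{-t}\ell$. Either update replaces $t$ by $3t/4$. Hence the values of $t$ are determined at the start of Step 2, and they differ from each other by at least $1$.
\item[(3)] The point $w$ in \eqref{e:probe} is an extrapolation along $x'-x$ with coefficient $\ell/\|x'-x\|$. This is the normalization of the inertial step in \cite{NV}, where the lengths are summable. Bisection on a logarithmic scale was used to tune step sizes in \cite{CH22}. The backtracking in Step 1 is in the spirit of noisy binary search \cite{FRPU}. The selection rule in Algorithm \ref{a:res} is due to Nemirovski and Yudin \cite{NY}, and it was combined with proximal steps in \cite{DDXZ}.
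\end{enumerate}
\end{remark}

The first lemma is the usual estimate for Tseng's iteration; compare \cite{NV}.

\begin{lemma}\label{l:step}
Let $\lambda L\le1/2$ in \eqref{e:fbf}, and let $\E$ denote the expectation given the past at the start of the run. There are random vectors $u_k\in(A'+B)y_k$ such that, for every $z\in\HH$,
\begin{equation}\label{e:step}
\E\|x_{k+1}-z\|^2\le\E\|x_k-z\|^2-\tfrac12\E\|x_k-y_k\|^2-2\lambda\E\scal{u_k}{y_k-z}+8\lambda^2\sigma^2.
\end{equation}
\end{lemma}

\begin{proof}
By induction, all iterates are square integrable. The vector $v_k=(x_k-y_k)/\lambda-r_k$ belongs to $A'y_k$, and $x_k-x_{k+1}=\lambda(v_k+s_k)$. Expanding around $y_k$, we get
\[
\|x_{k+1}-z\|^2=\|x_k-z\|^2-\|x_k-y_k\|^2+\lambda^2\|s_k-r_k\|^2-2\lambda\scal{v_k+s_k}{y_k-z}.
\]
Moreover, $\|s_k-r_k\|^2\le2L^2\|x_k-y_k\|^2+4\|s_k-B_0y_k\|^2+4\|r_k-B_0x_k\|^2$. Taking expectations gives \eqref{e:step} with $u_k=v_k+\E[s_k\mid\text{past}]$.
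\end{proof}

\begin{lemma}\label{l:call}
A call $\Res(w,\ell,\rho,t)$ uses at most $Ct(1+L\ell/\rho+\sigma^2/\rho^2)$ iterations of \eqref{e:fbf}. Given the past at its start, it is inaccurate with probability at most $2^{-500t}$.
\end{lemma}

\begin{proof}
The count is immediate. The operator $A'+B$ is $\gamma^{-1}$-strongly monotone, and its zero is $z=J_\gamma w$. Since $m\ge4$,
\[
\tfrac12\|x_k-y_k\|^2+2\lambda\scal{u_k}{y_k-z}\ge\tfrac2m\big(\|x_k-y_k\|^2+\|y_k-z\|^2\big)\ge\tfrac1m\|x_k-z\|^2.
\]
Hence \eqref{e:step} gives
\[
\E\|x_{20m}-z\|^2\le e^{-20}\|w-z\|^2+8\gamma^2\sigma^2/m\le2^{-28}\big(\|w-z\|^2+\ell^2\big).
\]
Let $R=2^{-12}(\ell+\|w-z\|)$. Given the earlier runs, each run ends farther than $R$ from $z$ with probability at most $1/16$. The probability that at least $j$ runs do so is at most $2^{2j-1}16^{-j}\le2^{-500t}$. Outside this event, at least $j$ runs end within $R$ of $z$. The minimal radius is then at most $2R$, and the selected ball contains the point of one of these runs. So the output is within $3R$ of $z$, which implies \eqref{e:acc}.
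\end{proof}

The next two lemmas are deterministic.

\begin{lemma}\label{l:walk}
Consider Step 1 of stage $q$ and put $\rho=\rho_q$. Suppose that it starts from $(x^-,\delta^-)$ with $d_\rho(x^-)\le\delta^-$, and that at most $q$ of its calls are inaccurate. Then it ends with $(x^+,\delta^+)$ such that
\[
d_\rho(x^+)\le2^{5q}\delta^+,\qquad \delta^+\le2^{9q}\max\{2^{6-50q}\delta^-,\ 32\,\omega(\rho)\}.
\]
\end{lemma}

\begin{proof}
For the current pair $(x,\delta)$, set
\[
\chi=\max\{1,8d_\rho(x)/\delta\},\qquad \Phi=\delta\chi^2,\qquad y=J_{2\delta/\rho}x.
\]
If the call is accurate and $\|\tilde y-x\|\le\delta$, then \eqref{e:acc} gives $\|y-x\|\le2\delta$. Hence
\begin{equation}\label{e:accept}
y\in Z(\rho),\qquad\|\tilde y-y\|\le3\theta\delta .
\end{equation}
So an acceptance after an accurate call leads to $\chi=1$. Any acceptance moves $x$ by at most $\delta$, so the new value of $\chi$ is at most $2\chi+16\le18\chi$. A rejection does not increase $\chi$. Initially $\chi\le8$, so at the end $\chi\le8\cdot18^q\le8\cdot2^{5q}$. This is the first inequality.

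The second inequality is trivial if $\omega(\rho)=D$. Assume that $\omega(\rho)<D$, so that every point of $Z(\rho)$ is within $\omega(\rho)$ of $p$. We claim that after an accurate call the new value of $\Phi$ is at most $\max\{\Phi/2,8\omega(\rho)\}$.

Suppose that $\|\tilde y-x\|\le\delta$. By \eqref{e:accept}, $\|\tilde y-\bar x\|\le96\theta D+2D\le3D$. Hence $\tilde y$ is accepted, and the new value is $\delta/2\le\Phi/2$.

Suppose that $\|\tilde y-x\|>\delta$. By \eqref{e:acc} and Lemma \ref{l:res}(i),
\[
\delta/2\le\|y-x\|\le\|x-p\|\le\min\{4D,\ d_\rho(x)+\omega(\rho)\}.
\]
Thus $\delta\le8D$, and $\delta$ is doubled. If $d_\rho(x)\ge\delta/4$, then $\chi$ is halved, and so is $\Phi$. If $d_\rho(x)<\delta/4$, then $\delta\le4\omega(\rho)$, the new $\chi$ equals $1$, and the new $\Phi$ is $2\delta\le8\omega(\rho)$. The claim is proved.

An inaccurate call multiplies $\Phi$ by at most $18^2/2\le2^9/2$. Initially $\Phi\le2^6\delta^-$. By induction, at the end $\delta^+\le\Phi\le2^{9q}\max\{2^{6-50q}\delta^-,8\omega(\rho)\}$.
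\end{proof}

The following lemma is the main step.

\begin{lemma}\label{l:probe}
Consider Step 2 of stage $q$, and let $b^+$ be the final value of $b$.
\begin{enumerate}
\item Let $\tau$ be the value of $t$ at the first inaccurate probe, with $\tau=0$ if there is none. Then
\[
b^+\le2^{4\max\{q,\tau\}}\max\{a_0,\ 20\|x-p\|,\ 320W\}.
\]
\item If $d_{\rho_q}(x)\le a_0$ and all calls in Step 2 are accurate, then $d_{\rho_{q/2}}(x)\le b^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a probe \eqref{e:probe}, put $\beta=4\rho_t$ and $y=J_{\ell/\beta}w$. Then $a_0\le\ell\le32D$ and
\begin{equation}\label{e:v}
v:=\frac\beta\ell(w-y)=\beta\Big(e+\frac{x-y}{\ell}\Big)\in Ty.
\end{equation}

(i) Consider an accurate probe with $\|\tilde y-x\|>\ell/80$. We claim that
\begin{equation}\label{e:safe}
\ell\le320\max\{\|x-p\|,\ \omega(2\beta)\}.
\end{equation}
We may assume that $\|x-p\|<\ell/320$. Lemma \ref{l:res}(i) gives $\|w-y\|\le\|w-p\|\le2\ell$. Hence $y\in Z(2\beta)$ and $\|\tilde y-y\|\le3\theta\ell\le\ell/160$. It follows that $\|y-x\|>\ell/160$, and so $\|y-p\|>\ell/320$. Since also $D\ge\ell/320$, we obtain \eqref{e:safe}.

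By \eqref{e:safe}, \eqref{e:levels} and $t\ge4$, the new value $2^{-t}\ell$ of $a$ is at most $\max\{20\|x-p\|,320W\}$. Thus $a\le\max\{a_0,20\|x-p\|,320W\}$ as long as all earlier probes are accurate. If all probes are accurate, the loop ends with $b<2^{4q}a$. Otherwise $b=2^{4\tau}a$ just before the first inaccurate probe, and $b$ never increases. This proves (i).

(ii) Put $\rho=\rho_q$. We show that, throughout the loop,
\begin{equation}\label{e:inv}
\|T_{b/\rho}x\|\le\rho/4.
\end{equation}
For $b=32D$ this follows from Lemma \ref{l:res}(i) and \eqref{e:X}.

We first locate the direction $e$. Let $\gamma=a_0/\rho$, $u=T_\gamma x$ and $\tilde u=(x-x')/\gamma$. By Lemma \ref{l:res}(i) and \eqref{e:acc},
\[
\|u\|\le2\rho,\qquad\|\tilde u-u\|\le3\theta\rho\le\rho/8,\qquad\|\tilde u\|\le17\rho/8 .
\]
Suppose that a probe replaces $b$ by $b'=2^t\ell\ge16\ell$, and that \eqref{e:inv} fails for $b'$. Put $\gamma'=b'/\rho\ge\gamma$, $u'=T_{\gamma'}x$ and $z=J_{\gamma'}x=x-\gamma'u'$. Then $\|u'\|>\rho/4$, so
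\begin{equation}\label{e:far}
\|z-x\|>b'/4\ge4\ell .
\end{equation}
By Lemma \ref{l:res}(ii) and (iii), $\|u'\|\le2\rho\le\beta/2$ and
\[
\scal{\tilde u}{u'}\ge\|u'\|^2-\tfrac\rho8\|u'\|>\tfrac\rho8\|u'\|.
\]
Hence $\tilde u\ne0$, $e=-\tilde u/\|\tilde u\|$, and
\begin{equation}\label{e:angle}
\scal{e}{z-x}\ge\tfrac1{17}\|z-x\|\ge\tfrac1{20}\|z-x\|.
\end{equation}

Next we use the outcome of the probe. By Lemma \ref{l:res}(i), $\|w-y\|\le d_\rho(x)+\ell+\ell\rho/\beta\le3\ell$. Thus $\|\tilde y-y\|\le4\theta\ell$, and $\|\tilde y-x\|\le\ell/80$ implies $\|y-x\|\le\ell/40$. From \eqref{e:v} and \eqref{e:angle} we obtain
\[
\|v-u'\|\le2\beta,\qquad\scal{v}{z-x}\ge\tfrac\beta{40}\|z-x\|.
\]
Since $v\in Ty$ and $u'\in Tz$, monotonicity yields
\[
0\le\scal{v-u'}{y-z}=\scal{v-u'}{y-x}-\scal{v}{z-x}-\gamma'\|u'\|^2\le\tfrac{\beta}{40}\big(2\ell-\|z-x\|\big).
\]
This contradicts \eqref{e:far}, so \eqref{e:inv} holds.

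Finally, \eqref{e:inv} shows that $J_{b^+/\rho}x$ belongs to $Z(\rho/4)$ and is within $b^+/4$ of $x$. By \eqref{e:levels}, $Z(\rho/4)\subset Z(\rho_{q/2})$.
\end{proof}

\begin{theorem}\label{t:main}
Suppose that Assumption \ref{ass} holds. Let $n\ge1$ and $\alpha\in[1/2,1[$. Then Algorithm \ref{a:main} uses at most $C_\alpha n$ oracle calls and resolvents of $A$, and
\[
\big(\E\|\hat x-p\|^2\big)^{1/2}\le C\,W_\alpha(n).
\]
\end{theorem}

\begin{proof}
\emph{Cost.} Every call of $\Res$ has $\ell\le32D$. Moreover, $LD/\rho_t\le8nt^{-1/\alpha}$ and $\sigma^2/\rho_t^2\le64nt^{-1/\alpha}$. By Lemma \ref{l:call}, a probe with parameter $t$ costs at most $C(t+nt^{1-1/\alpha})$ iterations. All the other calls of stage $q$ together cost at most $C(q+nq^{1-1/\alpha})$.

The length $\delta$ decreases only at acceptances, and there are at most $100q_0$ of them. So $a_0\ge2^{-100q_0}D$, and every probe has $t\le Cn^\alpha$. In stage $q$ the values of $t$ form a geometric progression with ratio $3/4$ in $[q,Cn^\alpha]$. Since $\alpha<1$, the stage costs at most $Cn^\alpha+C_\alpha nq^{1-1/\alpha}$. Summing over $q=4,8,\dots,q_0$ gives $Cn^\alpha\ln(2n)+C_\alpha n\le C_\alpha n$.

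\smallskip
\emph{Good stages.} Call stage $q$ \emph{good} if at most $q$ calls in its Step 1 are inaccurate and all calls in its Step 2 are accurate. Otherwise call it \emph{bad}. We regard the output as the initial state of a stage $q=2$. We claim that, if all earlier stages are good, then stage $q$ starts with
\begin{equation}\label{e:good}
d_{\rho_q}(x)\le\delta\le2^{50q}W.
\end{equation}
For $q=q_0$ this follows from (A2) and $D\le2^{n^\alpha}W$. Suppose that \eqref{e:good} holds at the start of a good stage $q\ge4$. By Lemma \ref{l:walk}, \eqref{e:levels} and \eqref{e:X}, Step 2 starts with
\[
d_{\rho_q}(x)\le a_0\le2^{15q+5}W,\qquad\|x-p\|\le a_0+2^{q+2}W\le2^{15q+6}W.
\]
Lemma \ref{l:probe} then gives $d_{\rho_{q/2}}(x)\le b^+\le2^{19q+11}W\le2^{25q}W$. This is \eqref{e:good} for $q/2$.

\smallskip
\emph{Arbitrary stages.} For the current state $(x,\delta,q)$, define
\begin{equation}\label{e:UX}
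U=\delta+\|x-p\|+W,\qquad \Xi=2+\frac{\|x-J_{\delta/\rho_q}x\|}{\delta}=2+\frac{\|T_{\delta/\rho_q}x\|}{\rho_q}.
\end{equation}
The quantity $\Xi$ will be needed in Section 4. If \eqref{e:good} holds, then $U\le2^{51q}W$ by \eqref{e:X} and \eqref{e:levels}, and $\Xi\le4$ by Lemma \ref{l:res}(i).

Now consider any stage $q\ge4$, and let $\tau_q$ be the number $\tau$ of Lemma \ref{l:probe}(i). Each repetition in Step 1 at most doubles $U$, and $a_0\le2^{5q}\delta$. By Lemma \ref{l:probe}(i), the stage multiplies $U$ by at most
\[
2^{55q}\cdot2^{4\max\{q,\tau_q\}+9}\le2^{62q+4\tau_q}.
\]
An acceptance at most doubles $\Xi$. Indeed, with $\gamma=\delta/\rho_q$, Lemma \ref{l:res}(iii) gives
\[
\|\tilde y-J_{\gamma/2}\tilde y\|\le\|\tilde y-J_\gamma\tilde y\|\le\|x-J_\gamma x\|+\delta .
\]
By the same lemma, increasing $\delta$ does not increase $\Xi$, and replacing $\rho_q$ by $\rho_{q/2}$ multiplies $\Xi$ by at most $4$. So the stage multiplies $\Xi$ by at most $2^{51q}$.

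Set $\zeta_q=0$ if stage $q$ is good and $\zeta_q=\max\{q,\tau_q\}$ if it is bad. Let $\zeta=\sum_q\zeta_q$. If there is a bad stage, let $Q$ be the first one. Then \eqref{e:good} holds at its start, $Q\le\zeta$, $\sum_q\tau_q\le\zeta$, and the indices of the stages from $Q$ on add up to at most $2Q$. If there is no bad stage, \eqref{e:good} holds for $q=2$. In both cases the final values satisfy
\begin{equation}\label{e:final}
U\le2^{102+179\zeta}W,\qquad\Xi\le2^{2+102\zeta}.
\end{equation}

\smallskip
\emph{Moments of $\zeta$.} Condition on the past at the start of stage $q$. By Lemma \ref{l:call}, more than $q$ calls in Step 1 are inaccurate with probability at most $2^{50q}2^{-500q}$. The call that produces $x'$ is inaccurate with probability at most $2^{-500q}$. A probe with parameter $t$ is inaccurate with conditional probability at most $2^{-500t}$, and the values of $t$ are at least $q$ and at least $1$ apart. Therefore
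\[
\E\big[2^{400\zeta_q}\mid\text{past}\big]\le1+2^{400q}\big(2^{-450q}+2^{-500q}\big)+\sum_{i\ge0}2^{-100(q+i)}\le1+2^{-q}.
\]
Conditioning successively, we get $\E2^{400\zeta}\le\prod_q(1+2^{-q})\le2$. Together with \eqref{e:final}, this shows that the final values satisfy
\begin{equation}\label{e:moments}
\E U^2\le CW^2,\qquad\E[U\Xi]\le CW.
\end{equation}
Since $\|\hat x-p\|\le U$, the theorem follows.
\end{proof}

\begin{corollary}\label{c:main}
Suppose that Assumption \ref{ass} holds and take $\alpha=1/2$, so that Algorithm \ref{a:main} makes at most $Cn$ oracle calls.
\begin{enumerate}
\item If $T$ is $\phi$-uniformly monotone and $\psi(\rho)=\sup\{d\ge0:\phi(d)\le\rho d\}$, then
\[
\big(\E\|\hat x-p\|^2\big)^{1/2}\le C\big(\psi(\varepsilon(n))+2^{-\sqrt n}D\big).
\]
\item If $T$ is $\mu$-strongly monotone, then
\[
\E\|\hat x-p\|^2\le C\Big(\frac{\sigma^2}{\mu^2n}+\frac{L^2D^2}{\mu^2n^2}+4^{-\sqrt n}D^2\Big).
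\]
The last term can be omitted if $\mu\le L$.
\item Suppose that $n\ge(LD/\sigma)^2$ and that, for some $M,k\ge1$, we have $\omega(t\sigma/\sqrt n)\le Mt^k\omega(\sigma/\sqrt n)$ for all $t\ge1$. Then
\[
\big(\E\|\hat x-p\|^2\big)^{1/2}\le C_kM\,\omega(\sigma/\sqrt n)+C2^{-\sqrt n}D.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Put $\rho=\varepsilon(n)$, and note that $\varepsilon(n/\nu)\le\nu\rho$ for $\nu\ge1$.

(i) We may assume that $\psi(\rho)<+\infty$. If $(x,u),(y,v)\in\gra T$ and $\|u-v\|\le\rho$, then $\phi(\|x-y\|)\le\rho\|x-y\|$, so $\|x-y\|\le\psi(\rho)$. By Lemma \ref{l:known}(i), $T$ is surjective. Let $u\in Tz$ with $\|u\|\le\nu\rho$. Divide the segment $[0,u]$ into $\lceil\nu\rceil$ equal parts and choose preimages of the division points, starting with $p$ and ending with $z$. This gives $\|z-p\|\le(\nu+1)\psi(\rho)$. Since $\sup_{\nu\ge1}2^{-\sqrt\nu}(\nu+1)<+\infty$, the assertion follows from \eqref{e:W}.

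(ii) Here $\psi(\rho)=\rho/\mu$. If $\mu\le L$, then $2^{-\sqrt n}D\le CLD/(\mu n)$.

(iii) We have $\rho\le2\sigma/\sqrt n$. Hence $\omega(\varepsilon(n/\nu))\le M(2\nu)^k\omega(\sigma/\sqrt n)$ for all $\nu\ge1$.
\end{proof}

We turn to lower bounds. In the next theorem, an algorithm is any measurable, possibly randomized, rule that chooses its queries from the earlier answers. Define
\[
V(n)=\sup_{\nu\ge1}2^{-\nu}\omega\big(\sigma\sqrt{\nu/n}\big)\ \ge\ \tfrac12\,\omega(\sigma/\sqrt n).
\]
Let $\mathcal C$ be the class of instances satisfying Assumption \ref{ass} in which $T$ is strictly monotone, $\|\bar x-p\|\le D/2$, and $B$ has a Borel selection $B_1\colon\HH\to\HH$ with $\sup_x\|B_1x-B_0x\|\le\sigma/2$. The last condition is automatic if $B=B_0$.

\begin{theorem}\label{t:lower}\leavevmode
\begin{enumerate}
\item Fix an instance in $\mathcal C$ and $n\ge1$ with $V(n)>0$. There is $(z,u)\in\gra T$ with $u\neq0$ and $\|\bar x-z\|\le D$ that has the following property. For $i\in\{0,1\}$, let both oracles answer a query $x$ with
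\[
B_1x-iu+\frac{\sigma\xi}{\sqrt2}\frac{u}{\|u\|},
\]
where $\xi$ is a fresh standard Gaussian variable. These oracles satisfy \textup{(A3)} for $B-iu$, the unique zeros of $T$ and $T-u$ are $p$ and $z$, and the output $\hat x$ of every algorithm with at most $n$ calls satisfies
\[
\max\big\{\E_0\|\hat x-p\|^2,\ \E_1\|\hat x-z\|^2\big\}^{1/2}\ge V(n)/16 .
\]
\item Let $\HH=\RR$, $A=0$, $L=0$, $\sigma=1$, $D=2$ and $\bar x=0$, and let $n$ be sufficiently large. Suppose that an algorithm makes at most $N$ calls and satisfies $(\E|\hat x-p|^2)^{1/2}\le nV(n)$ on every instance in $\mathcal C$ with these data. Then $N\ge(n\log_2n)/200$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Choose $\nu\ge1$ such that $\rho=\sigma\sqrt{\nu/n}$ satisfies $2^{-\nu}\omega(\rho)\ge V(n)/2$. Choose $z'\in Z(\rho)$ with $\|z'-p\|>\omega(\rho)/2$. By Lemma \ref{l:res}(i), the curve $\gamma\mapsto J_\gamma z'$ lies in $Z(\rho)$ and tends to $z'$ as $\gamma\to0$. By Lemma \ref{l:known}(ii), it is continuous and tends to $p$ as $\gamma\to+\infty$. So there is $(z,u)\in\gra T$ with $\|u\|\le\rho$ and $\|z-p\|=\omega(\rho)/2\le D/2$. Strict monotonicity gives $u\ne0$ and the uniqueness of the zeros. Condition (A3) holds with $B_0-iu$ in place of $B_0$.

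By the chain rule, the divergence between the two laws of the queries, answers and output is at most $n\|u\|^2/\sigma^2\le\nu$. Let $F$ be the event $\|\hat x-p\|\ge\omega(\rho)/4$. On $F^c$ we have $\|\hat x-z\|\ge\omega(\rho)/4$. By Lemma \ref{l:kl}, the larger of the two mean square errors is at least $\frac14e^{-\nu}(\omega(\rho)/4)^2$. Its square root is at least $2^{-\nu}\omega(\rho)/8\ge V(n)/16$.

\smallskip
(ii) Let $m=\lfloor n/16\rfloor$, and let $p$ be uniformly distributed on $[0,1[$. Let $I_k$ be the half-open dyadic interval of length $2^{-k}$ that contains $p$. For $y\in\RR$, let $k(y)$ be the largest $k\le m$ with $y\in I_k$, and put $k(y)=0$ if $y\notin I_0$. Define
\[
B_1y=\frac1{\sqrt n}\Big(\sign(y-p)\big(1+\sqrt{m-k(y)}\big)+\tanh y\Big).
\]
This function is strictly increasing, and $|B_1|\le1/2$ if $n\ge64$. For $y\ne p$ it has the sign of $y-p$, and $|B_1y|\ge\sqrt{(m-k(y))/n}$. Let $B$ be the subdifferential of a primitive of $B_1$, and let $B_0=0$. The first oracle returns $0$. The second returns a fresh random sign with mean $B_1y$. For each $p$, this instance belongs to $\mathcal C$ and has solution $p$.

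If $1\le\nu<m$, then $Z(\sqrt{\nu/n})$ is contained in the closure of $I_{m-\lfloor\nu\rfloor}$, so $\omega(\sqrt{\nu/n})\le2^{\nu-m}$. Since $\omega\le2$, it follows that $V(n)\le2^{1-m}$.

We count the output $\hat x$ as an additional last query. Fix a power of two $j\in[\sqrt n,m/2]$, and put $I=I_{m-2j}$ and $I'=I_{m-j}$. If $\hat x\notin I'$, then either $|\hat x-p|>8n2^{-m}$, or $p$ is within $8n2^{-m}$ of an endpoint of $I'$. Hence, for large $n$,
\begin{equation}\label{e:hit}
\PP(\hat x\notin I')\le\tfrac1{16}+16n2^{-j}\le\tfrac14 .
\end{equation}

Let $M=\lfloor n/30\rfloor$, and let $F$ be the event that one of the first $M$ queries that fall in $I$ lies in $I'$. Condition on $I$, and stop the algorithm at its $M$th query in $I$, if there is one. Let $\PP'$ be the joint law of $p$ and the stopped sequence of queries and answers. Let $\QQ$ be the same law when the second oracle answers queries in $I$ with fair random signs. Outside $I$, the function $B_1$ depends on $p$ only through $I$. So under $\QQ$ the queries are independent of $p$, and $\QQ(F)\le M2^{-j}$.

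The divergence of a random sign with mean $c$ from a fair one is at most $c^2$. On $I$ we have $|B_1|^2\le(2+\sqrt{2j})^2/n\le3j/n$ for large $n$. Thus $\KL(\PP'\|\QQ)\le3jM/n\le j/10$. By Lemma \ref{l:kl}, for large $n$,
\[
\PP'(F)\le\frac{j/10+\ln2}{j\ln2-\ln n}\le\frac14 .
\]
Average over $I$ and use \eqref{e:hit}. With probability at least $1/2$, some query lies in $I'$ but $F$ does not occur. In that case at least $M$ queries lie in $I_{m-2j}\setminus I_{m-j}$. These sets are disjoint for different powers of two $j$, and there are at least $\frac12\log_2n-7$ admissible values of $j$. Therefore $N+1\ge\frac M2(\frac12\log_2n-7)$, which proves (ii) for large $n$.
\end{proof}

\begin{remark}\leavevmode
\begin{enumerate}
\item[(1)] Corollary \ref{c:main}(ii) gives the rate $\mathcal O(1/n)$ of \cite{NV} without the knowledge of $\mu$. Corollary \ref{c:main}(i) gives a quantitative bound in the uniformly monotone case, where \cite{NV} proves convergence only.
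\item[(2)] Theorem \ref{t:lower}(i) is the two-point argument of \cite{CDLZ}, adapted to inclusions. It shows that the main term in Corollary \ref{c:main}(iii) is optimal on each instance in $\mathcal C$, up to the factor $C_kM$. This holds even against algorithms that know the operator to be one of two given ones. Optimality refers here to the worst noise allowed by (A3), not to a prescribed covariance.
\item[(3)] For $L=0$ and $\alpha=1$, the supremum in \eqref{e:W} is $V(n)$. The instances in the proof of Theorem \ref{t:lower}(ii) also satisfy $2^{-n}D\le2^{1-m}$. So that proof shows that Theorem \ref{t:main} fails for $\alpha=1$, whatever the algorithm.
\item[(4)] Adaptation to an unknown initial distance has an unbounded price in stochastic convex optimization \cite{CH24}. By Corollary \ref{c:main} and Corollary \ref{c:gap} below, an unknown modulus behaves differently.
\item[(5)] The algorithm needs $n$ and the bounds $L$, $\sigma$, $D$. We do not claim linear convergence when the noise is small. If the solution is not unique, then $\omega(0)>0$ and the bound of Theorem \ref{t:main} does not tend to zero. The numerical constants are very large and were chosen to keep the proofs short, so the results concern complexity and not practical performance.
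\end{enumerate}
\end{remark}

\section{Saddle point problem}

We now consider the primal-dual problem treated in \cite[Section 4]{NV}.

\begin{problem}\label{p:saddle}
Let $\HH_1,\HH_2$ be separable real Hilbert spaces, $f\in\Gamma_0(\HH_1)$ and $g\in\Gamma_0(\HH_2)$. Let $K\colon\HH_1\to\HH_2$ be bounded and linear, and let $h_i\colon\HH_i\to\RR$ be convex with $L_i$-Lipschitz gradient, $i=1,2$. The problem is to find a saddle point of
\[
G(x,v)=f(x)+h_1(x)+\scal{Kx}{v}-g^*(v)-h_2(v).
\]
We assume that a saddle point $p=(x^\star,v^\star)$ exists within distance $D$ of a given point, and that unbiased estimates of $(\nabla h_1,\nabla h_2)$ with variance at most $\sigma^2$ are available.
\end{problem}

On $\HH=\HH_1\times\HH_2$, Assumption \ref{ass} holds with $L=\max\{L_1,L_2\}+\|K\|$ and
\[
A(x,v)=\partial f(x)\times\partial g^*(v),\qquad B(x,v)=B_0(x,v)=\big(\nabla h_1(x)+K^*v,\ \nabla h_2(v)-Kx\big).
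\]
The primal-dual gap at $p$ is $\Delta(x,v)=G(x,v^\star)-G(x^\star,v)$. It is nonnegative, convex and lower semicontinuous. Adding the subgradient inequalities for $G(\cdot,v)$ and $-G(x,\cdot)$ gives
\begin{equation}\label{e:gap}
(\forall(y,u)\in\gra T)\qquad\Delta(y)\le\scal{u}{y-p}.
\end{equation}
If instead $T=\partial h$ with $h\in\Gamma_0(\HH)$, then $\Delta=h-h(p)$ has the same properties.

\begin{algorithm}\label{a:gap}
Compute $(\hat x,\hat\delta)$ by Algorithm \ref{a:main}. Set $\gamma=\hat\delta/\rho_2$ and $m=\lceil\max\{4,2\gamma L,8\sigma^2/\rho_2^2\}\rceil$. Make $m$ iterations of \eqref{e:fbf} with $A'=A$, $x_0=\hat x$ and $\lambda=\gamma/m$. Output $\hat y=\frac1m\sum_{k=0}^{m-1}y_k$.
\end{algorithm}

\begin{theorem}\label{t:gap}
Suppose that Assumption \ref{ass} holds. Let $n\ge1$ and $\alpha\in[1/2,1[$. Let $\Delta\colon\HH\to[0,+\infty]$ be convex and lower semicontinuous and satisfy \eqref{e:gap}. Then Algorithm \ref{a:gap} uses at most $C_\alpha n$ oracle calls and resolvents of $A$, and
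\[
\E\Delta(\hat y)\le C\,\varepsilon(n)\,W_\alpha(n).
\]
\end{theorem}

\begin{proof}
We have $\varepsilon(n)/8\le\rho_2\le\varepsilon(n)/2$ and $\hat\delta\le32D$. Hence $m\le Cn$, and the count follows from Theorem \ref{t:main}.

Condition on the run of Algorithm \ref{a:main}. The choice of $m$ gives $8m\lambda^2\sigma^2\le\hat\delta^2$. Let $z=J_\gamma\hat x$ and $R=\|\hat x-z\|$. Since $T_\gamma\hat x\in Tz$ has norm $R/\gamma$, the vectors $u_k\in Ty_k$ of Lemma \ref{l:step} satisfy
\[
-2\lambda\scal{u_k}{y_k-z}\le\frac{2R}m\|y_k-z\|\le\frac{2R}m\|x_k-z\|+\frac12\|x_k-y_k\|^2+\frac{2R^2}{m^2}.
\]
Let $S=\max_{k\le m}(\E\|x_k-z\|^2)^{1/2}$. Summing \eqref{e:step} gives $S^2\le\frac32R^2+2RS+\hat\delta^2$, so $S\le3R+\hat\delta$. Consequently $\E\|x_m-\hat x\|\le4R+\hat\delta$.

Next we sum \eqref{e:step} with $p$ in place of $z$. By \eqref{e:gap} and the convexity of $\Delta$,
\[
2\gamma\,\E\Delta(\hat y)\le\|\hat x-p\|^2-\E\|x_m-p\|^2+\hat\delta^2\le2\|\hat x-p\|(4R+\hat\delta)+\hat\delta^2 .
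\]
Dividing by $2\gamma=2\hat\delta/\rho_2$, we see that the conditional expectation of $\Delta(\hat y)$ is at most $4\rho_2U\Xi$, where $U$ and $\Xi$ are the final values in \eqref{e:UX}. The result now follows from \eqref{e:moments}.
\end{proof}

\begin{corollary}\label{c:gap}
Take $\alpha=1/2$. Let $\mu>0$ and $k\ge2$ be real numbers, which are not given to the algorithm.
\begin{enumerate}
\item In the setting of Theorem \ref{t:gap}, suppose that $\Delta\ge\mu\|\cdot-p\|^k$. Then
\[
\E\Delta(\hat y)\le C\varepsilon(n)\Big(\big(\varepsilon(n)/\mu\big)^{\frac1{k-1}}+2^{-\sqrt n}D\Big).
\]
\item Let $h\in\Gamma_0(\HH)$ have a closed domain $Y$ of diameter $D\in\,]0,+\infty[$, and let $\bar x\in Y$. Suppose that $h\ge h(p)+\mu\|\cdot-p\|^k$ for some $p\in Y$. Suppose also that at each $y\in Y$ an oracle returns $s$ with $\E[s\mid\textup{past}]\in\partial h(y)$ and $\E[\|s\|^2\mid\textup{past}]\le\sigma^2$. Then, with at most $Cn$ oracle calls and projections onto $Y$, Algorithm \ref{a:gap} returns $\hat y\in Y$ such that
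\[
\E h(\hat y)-h(p)\le C\Big(\frac{\sigma^k}{\mu\,n^{k/2}}\Big)^{\frac1{k-1}}.
\]
For $k=2$ the bound is $C\sigma^2/(\mu n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) By \eqref{e:gap}, $\omega(\rho)\le(\rho/\mu)^{1/(k-1)}$. Hence $\omega(\varepsilon(n/\nu))\le\nu(\varepsilon(n)/\mu)^{1/(k-1)}$ for $\nu\ge1$, and Theorem \ref{t:gap} applies.

(ii) Let $A$ be the normal cone operator of $Y$, and let $B=\partial h$, $B_0=0$, $L=0$ and $r=0$. Then $T=\partial h$ and Assumption \ref{ass} holds. Apply (i) with $\Delta=h-h(p)$ and $\varepsilon(n)=\sigma/\sqrt n$. Every $y\in Y$ has a subgradient of norm at most $\sigma$, so $\|y-p\|\le(\sigma/\mu)^{1/(k-1)}$. Therefore $D\le2\sqrt n\,(\varepsilon(n)/\mu)^{1/(k-1)}$, and the second term in (i) is absorbed by the first.
\end{proof}

\begin{remark}\leavevmode
\begin{enumerate}
\item[(1)] Since $W_\alpha(n)\le D$, Theorem \ref{t:gap} always gives the usual bound $C(\sigma D/\sqrt n+LD^2/n)$, also when the solution is not unique. The gap is evaluated at the saddle point $p$. We make no claim about its supremum over all comparison points.
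\item[(2)] The rate $\mathcal O(1/n)$ for the gap in \cite{NV} requires summable variances. Corollary \ref{c:gap}(i) gives this rate with persistent noise whenever the gap grows quadratically around $p$, and the growth constant need not be known.
\item[(3)] The rate $\sigma^2/(\mu n)$ is optimal even when $\mu$ is known \cite{ABRW,HK}, and so is the exponent of $n$ in Corollary \ref{c:gap}(ii) for every $k\ge2$ \cite{JN,RS}. The corollary removes the logarithmic factor from the adaptive bounds of \cite{JN}. For $k=2$ it also avoids the doubly logarithmic factors of \cite{CH22}. That result holds with high probability for bounded subgradients and needs no bound on the distance. Ours holds in expectation, needs only a second moment, and uses $D$.
\end{enumerate}
\end{remark}

\end{document}
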